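\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\CP}{\mathcal{C}^*}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ER}{\exists\mathbb{R}}
\DeclareMathOperator{\val}{val}

\title{\large\textbf{The Continuous Ordered Median Problem with real weights:\\ a dichotomy for semialgebraic norms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the semialgebraic norms for which the multifacility Continuous Ordered Median Problem (COMP), with ordering weights of arbitrary sign, can be written as a linear problem over the completely positive cone, with constraints that do not depend on those weights. For a polyhedral norm, every instance has such a formulation of polynomial size. For any other semialgebraic norm, some instance has none of any size, and no sequence of completely positive or semidefinite relaxations of this kind converges finitely for all ordering weights. For norms defined over the rationals, the same division governs complexity. The decision problem is in NP if the norm is polyhedral. Otherwise it is complete for the existential theory of the reals, with data in a number field that depends only on the norm. In the Euclidean plane, rational data and ordering weights in $\{-1,0,1\}$ suffice for completeness, and one facility suffices to rule out an exact formulation.
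\end{abstract}

\section{Introduction}

An ordered median problem asks for the location of $p$ facilities that minimizes a weighted sum of the sorted service costs of $n$ demand points. The vector $\lambda$ of ordering weights selects the criterion. Nonnegative vectors give the median, the center and the trimmed means, while vectors with negative entries give equity criteria such as the range, and obnoxious models; see \citet{Nickel2005}. In the discrete problem the facilities are chosen from a finite list. In the Continuous Ordered Median Problem (COMP) they are placed in a region of $\R^d$, and distances are measured by a norm.

\citet{Puerto2018} formulated the discrete problem as a linear problem over the cone $\CP$ of completely positive matrices, with $\lambda$ appearing only in the objective function. He proposed this as a way of bringing conic optimization into Location Analysis. His main difficulty was that the quadratic sorting constraints lack the sign property required by the theorem of \citet{Burer2009} and its extensions. General quadratic constraints can be handled by passing to other cones of matrices or to cones of tensors \citep{BurerDong2012,Pena2015,Bai2016}, but these results do not say whether $\CP$ itself is enough for continuous location.

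For COMP with $\ell_\tau$ norms and monotone weights, there are conic formulations for one facility \citep{Blanco2014a} and mixed-integer conic formulations for several \citep{Blanco2021}. General weights have been treated with convergent hierarchies of semidefinite relaxations \citep{Blanco2011,Blanco2014b}. The problem is NP-hard in the plane, for both the rectilinear and the Euclidean norm \citep{Megiddo1984}, and Euclidean optima need not be expressible by radicals \citep{Bajaj1988}. We know of no earlier result that classifies norms by the existence of exact conic formulations of COMP, or that determines its complexity for a norm that is not polyhedral.

Our goal is to settle both questions for semialgebraic norms and $\lambda\in\R^n$. The two answers have the same boundary. Exact completely positive formulations exist for all instances if and only if the norm is polyhedral, and the same is true of finitely convergent hierarchies (Theorem~\ref{th:conic}). If the norm is defined over $\Q$, the decision problem is in NP in the polyhedral case, and otherwise it is $\ER$-complete for data in a fixed number field (Theorem~\ref{th:complexity}). Recall that $\ER\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the solvability of a real system of polynomial equations and inequalities. In the Euclidean plane we prove more: every bounded set defined by rational quadratic equations is an affine image of the optimal cost vectors of a location problem (Theorem~\ref{th:euclid}). All the negative results use weights $\lambda$ of both signs.

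The polyhedral case follows directly from Burer's theorem, and the work lies in the converse. COMP has no constraint that ties one facility to another. We show that sorting supplies such constraints, since the difference of two sorted costs can force several distances to be equal. We then show that any curvature in the norm lets the objective function reproduce an arbitrary polynomial, up to terms of higher order.

Several ideas come from earlier work. Computing with distance equations goes back to the universality of linkages \citep{Kapovich2002,Schaefer2013}. \citet{Miltzow2024} proved that exact addition together with one well-behaved curved equation yields $\ER$-hardness. Their theorem does not apply directly here, because we have no exact addition for a general norm. We encode instead the nonnegativity of a form as a question of local optimality, in the manner of \citet{Murty1987}. That a local expansion which is not a sum of squares obstructs semidefinite formulations was discovered by \citet{Scheiderer2018}. His theorem does not cover $\CP$, which has no semidefinite representation from order five on \citep{Bodirsky2022}. Lemma~\ref{le:local} adapts the ideas of these last two papers to that cone.

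The rest of the paper has four sections. Section~\ref{s:def} defines the problem, treats polyhedral norms and shows how sorting enforces equations. Section~\ref{s:main} proves the dichotomy. Section~\ref{s:euclid} deals with the Euclidean plane. Section~\ref{s:remarks} discusses the signs of the weights and states two open questions.

\section{Definition and formulation of the problem}\label{s:def}

\subsection{Problem definition}

Fix $d\ge2$ and a norm $\gamma$ on $\R^d$. We assume throughout that $\gamma$ is \emph{semialgebraic}, that is, its unit ball is a finite Boolean combination of sets given by polynomial inequalities. It is \emph{defined over $\Q$} if the polynomials can be taken with rational coefficients. The $\ell_\tau$ norms with rational $\tau\ge1$ are examples. The norm is \emph{polyhedral} if its unit ball is a polytope. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm.

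We use the following standard facts \citep{Bochnak1998}. First-order definitions preserve semialgebraic sets, and a real number that is definable over $\Q$ is algebraic. A semialgebraic set has finitely many connected components. A semialgebraic map on an open set is analytic on a dense open semialgebraic subset. A semialgebraic surjection has a semialgebraic section.

An \emph{instance} consists of demand points $a_1,\dots,a_n\in\R^d$, not necessarily distinct, demand weights $\omega_1,\dots,\omega_n>0$, a number $p\le n$ and a compact box $\Omega\subset\R^d$. For $X=(x_1,\dots,x_p)\in\Omega^p$, the cost of demand point $i$ is
\[
c_i(X)=\omega_i\min_{j}\gamma(x_j-a_i).
\]
Let $W(X)\in\R^n$ list these costs in nondecreasing order. For $\lambda\in\R^n$, COMP is the problem
\[
\val(\lambda)=\min_{X\in\Omega^p}\ \lambda^TW(X).
\]
For a fixed real number field $\K$, the decision problem $\mathrm{COMP}(\gamma,\K)$ asks whether $\val(\lambda)<b$. The instance, $\lambda$ and $b$ have entries in $\K$, written in a fixed basis of $\K$ over $\Q$.

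Let $\CP_N$ be the cone of finite sums of matrices $hh^T$ with $h\in\R^N_+$. A \emph{completely positive relaxation} of an instance is a set
\begin{equation}\label{eq:relax}
T=\pi(\CP_N\cap\A)\subseteq\R^n
\end{equation}
that contains $W(X)$ for all $X\in\Omega^p$. Here $\A$ is an affine space of symmetric matrices and $\pi$ is an affine map. Both may depend on the instance in any way and may have arbitrary real coefficients. The relaxation is \emph{exact for $\lambda$} if $\inf_{w\in T}\lambda^Tw=\val(\lambda)$. It is an \emph{exact formulation}, of order $N$, if it is exact for every $\lambda\in\R^n$.

A product of completely positive cones is the block-diagonal section of a larger one. Moreover, the positive semidefinite cone of order $N$ is the image of $\CP_{2N}$ under $\Phi\mapsto[I,-I]\,\Phi\,[I,-I]^T$. Hence \eqref{eq:relax} includes all linear, second-order cone, doubly nonnegative and moment relaxations whose constraints do not involve $\lambda$.

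\subsection{A completely positive formulation for polyhedral norms}

\begin{propo}\label{pr:poly}
Let $\gamma$ be a fixed polyhedral norm. Every instance has an exact completely positive formulation of order $O(n^2)$. If $\gamma$ is defined over $\Q$, then $\mathrm{COMP}(\gamma,\K)$ is in NP for every fixed real number field $\K$.
\end{propo}

\begin{proof}
Write $\gamma(x)=\max_h b_h^Tx$ with finitely many vectors $b_h$. Take $M\ge2\omega_i\gamma(x-a_i)$ for all $i$ and all $x\in\Omega$. Let binary variables $Y_{ijh}$, $Z_{ij}$ and $P_{ik}$ select a facet, a closest facility and a sorted position, and impose, for all indices,
\begin{align*}
&0\le D_{ij}-\omega_ib_h^T(x_j-a_i)\le M(1-Y_{ijh}), && \textstyle\sum_hY_{ijh}=1,\\
&0\le D_{ij}-c_i\le M(1-Z_{ij}), && \textstyle\sum_jZ_{ij}=1,\\
&|W_k-c_i|\le M(1-P_{ik}), && \textstyle\sum_iP_{ik}=\sum_kP_{ik}=1,\\
&W_1\le\dots\le W_n, && x_j\in\Omega .
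\end{align*}
This system is solvable for every $X\in\Omega^p$, and it forces $W=W(X)$. After translating $\Omega$ and adding slack variables, it reads $A\phi=b$, $\phi\ge0$, $\phi_i\in\{0,1\}$ for $i\in B$, with $O(n^2)$ variables. The linear constraints imply $\phi_i\le1$ for $i\in B$. Under this condition, \citet[Theorem 2.6]{Burer2009} shows that every linear function of $\phi$ has the same minimum over this system as over
\[
A\phi=b,\qquad (A\Psi A^T)_{ii}=b_i^2\ \ \forall i,\qquad \Psi_{ii}=\phi_i\ \ \forall i\in B,\qquad
\begin{pmatrix}1&\phi^T\\ \phi&\Psi\end{pmatrix}\in\CP .
\]
Every solution of the first system extends to the second through $\Psi=\phi\phi^T$. The projection onto $W$ is therefore an exact formulation.

If $\gamma$ is defined over $\Q$, the facet normals $b_h$ are algebraic. Once the binary variables are guessed, we are left with a bounded linear program over a fixed number field. An optimal vertex is a certificate of polynomial size.
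\end{proof}

\subsection{Sorting as a system of equations}\label{ss:sorting}

For $u\ne0$, define
\[
\sigma_u(y)=\frac{\gamma(u+y)}{\gamma(u)}-1 .
\]
This is the relative change in the distance to the point $-u$ when a facility moves from $0$ to $y$. We have $|\sigma_u(y)|\le\gamma(y)/\gamma(u)$, and $\sigma_{u/t}(y)=\sigma_u(ty)$ for all real $t\ne0$.

A \emph{system} consists of facilities, now numbered $0,\dots,p-1$, of \emph{levels} $1,\dots,L$, of a vector $y^*\in\R^d$, and of a finite set of \emph{links} $(j,u,\ell)$. A link joins a facility $j$ to a level $\ell$ and carries a vector $u\neq0$. Every level must occur in some link. A \emph{solution} is a choice of displacements $y_j\in\R^d$ and \emph{signals} $s_\ell\in\R$ such that $y_0=y^*$ and
\begin{equation}\label{eq:link}
\sigma_u(y_j)=s_\ell\qquad\text{for every link }(j,u,\ell).
\end{equation}

We turn a system into an instance as follows. Let $\beta_1,\dots,\beta_d$ be the coordinate functionals, scaled to have dual norm one, and choose $z_i$ with $\gamma(z_i)=\beta_i(z_i)=1$. Fix an integer $\kappa\ge1$ with $\gamma\le\kappa\max_i|\beta_i|$. Take $\mu\in(0,1]$ and $\rho\ge2$ such that $\mu\le\gamma(u)\le\rho$ for all links. Put $R=L+2$, and let $\delta>0$ satisfy
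\begin{equation}\label{eq:delta}
\gamma(y^*)\le\delta\le\frac{\mu}{8\kappa R}.
\end{equation}
Choose rational centers $o_0,\dots,o_{p-1}$, equally spaced on a line, at mutual distances at least $2\rho+9$. Let $\Omega$ be any box that contains the unit balls around them. The demand points are:
\begin{itemize}
\item for each link $(j,u,\ell)$, the point $o_j-u$ with weight $\ell/\gamma(u)$;
\item for each $j\ge1$, the $2d$ \emph{guards} $o_j\pm z_i$ with weight $R/(1+\delta)$;
\item the $2d$ guards $o_0+y^*\pm z_i$ with weight $R$.
\end{itemize}
List the links by increasing level, and let $k_\ell$ and $k'_\ell$ be the first and last positions of level $\ell$ in that list. Define the affine functions
\begin{equation}\label{eq:E}
E(W)=W_n-R+\sum_{\ell=1}^L\big(W_{k'_\ell}-W_{k_\ell}\big),\qquad s_\ell(W)=\frac{W_{k_\ell}}{\ell}-1 .
\end{equation}
The linear part of $E$ has coefficients in $\{-1,0,1\}$.

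\begin{lemma}\label{le:sort}
Let $X\in\Omega^p$ and $W=W(X)$.
\begin{enumerate}
\item[(i)] $E(W)\ge W_n-R\ge0$.
\item[(ii)] If $E(W)\le\delta$, the facilities can be numbered so that $y_j=x_j-o_j$ satisfies
\[
\gamma(y_j)\le3\kappa\delta,\qquad |s_\ell(W)|\le3\kappa\delta/\mu,\qquad |\sigma_u(y_j)-s_\ell(W)|\le E(W)
\]
for all facilities, levels and links, respectively. If $E(W)=0$, these displacements and signals are a solution of the system.
\item[(iii)] If $(y,s)$ is a solution with $\gamma(y_j)\le\delta$ for all $j$, and $x_j=o_j+y_j$, then $E(W)=0$ and $s_\ell(W)=s_\ell$ for all $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $W_n\le R(1+\delta)$. Every guard is then within distance $(1+\delta)^2\le2$ of a facility, so every center is within distance $4$ of a facility. There are $p$ centers, more than $8$ apart, so we can number the facilities with $\gamma(y_j)\le4$. A demand point placed around $o_j$ is at distance at most $\rho+4$ from $x_j$ and at least $\rho+5$ from the other facilities. Hence it is served by $x_j$.

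For all $y$ we have $\max_\pm\gamma(y\pm z_i)\ge1+|\beta_i(y)|$. The guards therefore give
\[
1+|\beta_i(y_j)|\le(1+\delta)^2\quad(j\ge1),\qquad R\big(1+|\beta_i(y_0-y^*)|\big)\le W_n .
\]
In particular $W_n<R$ is impossible, which proves (i) because $W$ is sorted. We also obtain $\gamma(y_0-y^*)\le\kappa\delta$ and $\gamma(y_j)\le3\kappa\delta$ for all $j$, with $y_0=y^*$ when $W_n=R$.

The cost of a link is $\ell(1+\sigma_u(y_j))$, which differs from $\ell$ by at most $3\kappa\delta L/\mu<1/2$. The cost of a guard is at least $R(1-4\kappa\delta)>L+1$. Thus the links of level $\ell$ occupy exactly the sorted positions $k_\ell,\dots,k'_\ell$. The smallest of their values $\sigma_u(y_j)$ is $s_\ell(W)$, and the others exceed it by at most $W_{k'_\ell}-W_{k_\ell}\le E(W)$. Since $E(W)\le\delta$ implies $W_n\le R(1+\delta)$, this proves (ii).

In (iii), the triangle inequality shows that no cost exceeds $R$. Hence $W_n=R$, the above description of the positions applies, and all links of level $\ell$ have cost $\ell(1+s_\ell)$.
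\end{proof}

\section{A dichotomy for COMP}\label{s:main}

\subsection{Reproducing polynomials with a curved norm}

In this subsection $\gamma$ is not polyhedral, $y^*=0$, and facility $0$ has no links. We first isolate what we need from the norm.

\begin{lemma}\label{le:curved}
Let $r\ge1$. There are rational vectors $u_1,\dots,u_d,v,e$, with $\gamma$ analytic at $u_1,\dots,u_d$ and $v$, such that:
\begin{enumerate}
\item[(i)] the vectors $g_i=\nabla\sigma_{u_i}(0)$ form a basis of $\R^d$, and $g_i^Te\ne0$ for all $i$;
\item[(ii)] $\nabla\sigma_v(0)=\sum_i\alpha_ig_i$ with $\alpha_1\ne0$ and $\alpha_2\ne0$;
\item[(iii)] the directional derivatives $\partial_e^i\gamma(v)$ are nonzero for $i=1,\dots,r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be a dense open semialgebraic set on which $\gamma$ is analytic. For $u\in U$, the gradient $\nabla\gamma(u)$ has dual norm one and satisfies Euler's identity $\nabla\gamma(u)^Tu=\gamma(u)$. By density,
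\[
\gamma(x)=\sup_{u\in U}\nabla\gamma(u)^Tx\qquad\text{for all }x\in\R^d .
\]
So the gradients span $\R^d$, and we can choose rational $u_i\in U$ with independent gradients.

If the Hessian of $\gamma$ vanished on $U$, there would be only finitely many gradients, and $\gamma$ would be polyhedral. Hence $\nabla\gamma$ is not constant on some open ball $B\subseteq U$. It takes infinitely many values there, of which at most $2d$ are parallel to some $g_i$. The points $v\in B$ whose gradient is parallel to no $g_i$ thus form a nonempty open set $B'$. Each of them satisfies (ii) after renumbering the $u_i$.

A polynomial that satisfies Euler's identity is linear, so $\gamma$ is not a polynomial on $B$. Consequently none of the analytic functions $(v,e)\mapsto\partial_e^i\gamma(v)$ vanishes identically on $B\times\R^d$. Their zero sets are closed and nowhere dense, as are the sets $g_i^Te=0$. We take a rational point $(v,e)\in B'\times\R^d$ outside all of them.
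\end{proof}

\begin{lemma}\label{le:module}
For $m\ge2$ and $r\ge1$ there is a system with $m$ distinguished input levels, called the $(m,r)$-module, with the following properties. There are constants $\rho_0>0$ and $C\ge1$, and analytic semialgebraic functions $y_j(\xi)$, $\theta_\ell(\xi)$ on a neighborhood of $\{\xi\in\R^m:|\xi|\le\rho_0\}$, such that:
\begin{enumerate}
\item[(i)] $(y(\xi),\theta(\xi))$ is a solution with input signals $\xi$, and $\gamma(y_j(\xi))\le C|\xi|$;
\item[(ii)] if all $\gamma(y_j)$ and $|s_\ell|$ are at most $\rho_0$, and each equation \eqref{eq:link} holds with error at most $\eta$, then $|s_\ell-\theta_\ell(\xi)|\le C\eta$ for all $\ell$, where $\xi$ lists the input signals of $s$;
\item[(iii)] the Taylor polynomials of order $r$ at $0$ of the functions $1,\theta_1,\dots,\theta_L$ span all polynomials of degree at most $r$.
\end{enumerate}
If $\gamma$ is defined over $\Q$, then the link vectors and the Taylor coefficients of the $\theta_\ell$ at $0$ are algebraic.
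\end{lemma}

\begin{proof}
Take the vectors of Lemma~\ref{le:curved}. Starting from the input levels, we add one \emph{gate} at a time. A gate is a new facility with $d$ incoming links and some outgoing links. The incoming links carry vectors $t_1u_1,\dots,t_du_d$, with all $t_i\ne0$, and go to existing levels. Each outgoing link goes to a new level of its own. If the $i$-th incoming link has signal $s$, its linearized equation is $g_i^Ty=t_is$. We use two kinds of gates.
\begin{itemize}
\item An \emph{adder} has $\alpha_1t_1=1$ and $\sum_{i\ge2}\alpha_it_i=1$. Its first incoming link goes to a level $\ell$ and the others to a level $\ell'$. It has one outgoing link, with vector $v$. To first order, the new signal is $\sum_i\alpha_ig_i^Ty=s_\ell+s_{\ell'}$.
\item A \emph{tester} has $t_i=g_i^Te$, and all its incoming links go to one level $\ell$. To first order, $y=s_\ell e$. It has $r$ outgoing links, with vectors $v/\tau$ for $\tau=1,\dots,r$.
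\end{itemize}
For each $b\in\{1,\dots,r+1\}^m$, the module has a chain of adders whose last signal is $b^T\xi$ to first order, followed by a tester attached to that signal.

Consider the map that sends the gate displacements and all the signals to the input signals and the residuals of \eqref{eq:link}. It is an analytic semialgebraic map between spaces of equal dimension, and it fixes the origin. Its derivative at the origin is invertible, because the linearized equations can be solved uniquely gate by gate. It therefore has a local inverse that is analytic, semialgebraic and Lipschitz. Setting the residuals to zero defines $y(\xi)$ and $\theta(\xi)$, and the Lipschitz bound gives (i) and (ii).

To prove (iii), write $\sigma_v(y)=H_1(y)+\dots+H_r(y)+O(|y|^{r+1})$, with $H_i$ homogeneous of degree $i$. By Lemma~\ref{le:curved}(iii), $H_i(e)\ne0$. The tester associated with $b$ has displacement $y=(b^T\xi)e+O(|\xi|^2)$ and outgoing signals
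\[
\sigma_v(\tau y)=\sum_{i=1}^r\tau^iH_i(y)+O(|\xi|^{r+1}),\qquad\tau=1,\dots,r .
\]
The matrix $(\tau^i)$ is invertible. So for each $i\le r$, some linear combination of these signals equals $(b^T\xi)^i+O(|\xi|^{i+1})$.

The powers $(b^T\xi)^i$ span the forms of degree $i$. Indeed, a nonzero linear functional on these forms, evaluated at $(b^T\xi)^i$, is a nonzero polynomial in $b$ of degree $i\le r$, and it cannot vanish on the whole grid. Thus every form of degree $i\le r$ is the leading term of a combination of $1$ and the signals. Matching the degrees $0,1,\dots,r$ in turn gives (iii).

Finally, if $\gamma$ is defined over $\Q$, its derivatives at algebraic points are algebraic. The $t_i$ can then be chosen algebraic, and implicit differentiation gives the last assertion.
\end{proof}

A \emph{network} is a system made of copies of one module. The input levels of each copy are identified with some of $\nu$ shared levels, repetitions being allowed, and every shared level is used. The gates and the other levels of different copies are distinct. We write $\xi\in\R^\nu$ for the shared signals and regard each $\theta_\ell$ as a function of $\xi$. The constants $\mu$, $\rho$, $\rho_0$ and $C$ depend only on the module, and we enlarge $C$ so that $C\ge3\kappa/\mu$.

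The next result is the building block of both main theorems. It turns a local inequality in $\xi$ into an inequality that holds for every location of the facilities.

\begin{propo}\label{pr:penalty}
Consider the instance of a network, where $\delta$ satisfies \eqref{eq:delta} and $C\delta\le\rho_0$. For $\chi\in\R^{L+1}$ and $M\ge(C+R/\delta)\sum_{\ell=0}^L|\chi_\ell|$, put
\[
F(\xi)=\chi_0+\sum_{\ell=1}^L\chi_\ell\theta_\ell(\xi),\qquad
G(W)=\chi_0+\sum_{\ell=1}^L\chi_\ell s_\ell(W)+M\,E(W).
\]
\begin{enumerate}
\item[(i)] There is a semialgebraic map $\xi\mapsto X(\xi)\in\Omega^p$ on $|\xi|\le\delta/C$, independent of $\chi$ and $M$, such that $G(W(X(\xi)))=F(\xi)$.
\item[(ii)] If $F(\xi)\ge0$ whenever $|\xi|\le C\delta$, then $G(W(X))\ge0$ for all $X\in\Omega^p$.
\end{enumerate}
\end{propo}

\begin{proof}
Part (i) follows from Lemma~\ref{le:module}(i) and Lemma~\ref{le:sort}(iii). For (ii), put $W=W(X)$, $E=E(W)$ and $S=\sum_\ell|\chi_\ell|$.

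Suppose first that $E\le\delta$, and let $\xi$ list the values $s_\ell(W)$ of the shared levels. By Lemma~\ref{le:sort}(ii), we have $|\xi|\le C\delta$, and Lemma~\ref{le:module}(ii) applies to every copy with $\eta=E$. Hence $G(W)\ge F(\xi)-CSE+ME\ge0$.

Suppose now that $E>\delta$. The numbers $1$ and $|s_\ell(W)|$ are all at most $W_n\le R+E\le(R/\delta+1)E$. Hence $G(W)\ge-S(R/\delta+1)E+ME\ge0$.
\end{proof}

Since $G$ is affine in $W$, minimizing $G(W(X))$ is an ordered median problem, up to an additive constant.

\subsection{Completely positive relaxations}

The Motzkin form $\xi_1^4\xi_2^2+\xi_1^2\xi_2^4+\xi_3^6-3\xi_1^2\xi_2^2\xi_3^2$ is nonnegative and is not a sum of squares. Moreover, the sums of squares of bounded degree form a closed cone; see \citet{Reznick2000}. Adding a small multiple of $\|\xi\|^6$, we obtain a ternary form $q$ of degree six, fixed from now on, that is not a sum of squares and satisfies
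\begin{equation}\label{eq:q}
q(\xi)\ge\epsilon_0|\xi|^6\qquad\text{for some }\epsilon_0>0 .
\end{equation}

The following lemma shows that a set of the form \eqref{eq:relax} must contain certain extra points near any smooth family of its points.

\begin{lemma}\label{le:local}
Let $T=\pi(\CP_N\cap\A)$, let $w:U\to T$ be a semialgebraic map on an open box $U\subset\R^m$, and let $f$ be a polynomial in $m$ variables that is not a sum of squares. There exist a point $\zeta\in U$ at which $w$ is analytic, an integer $D\ge\deg f$, and a linear functional $\Lambda$ on the polynomials of degree at most $2D$, such that $\Lambda(1)=1$, $\Lambda(f)<0$ and
\[
w^\epsilon:=\sum_{i=0}^{2D}\epsilon^i\Lambda(w_{[i]})\in T\qquad\text{for all small }\epsilon>0 .
\]
Here $w_{[i]}(\xi)$ is the term of degree $i$ in the Taylor series of $w(\zeta+\xi)$, and $\Lambda$ acts on each coordinate.
\end{lemma}

\begin{proof}
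By Carath\'eodory's theorem, every matrix in $\CP_N$ is a sum of at most $N^2$ matrices $hh^T$ with $h\ge0$. A semialgebraic section gives finitely many semialgebraic maps $h_t:U\to\R^N_+$ such that $\Phi=\sum_th_th_t^T$ takes values in $\A$ and $\pi\circ\Phi=w$. Choose $\zeta$ so that, near $\zeta$, every coordinate of every $h_t$ is analytic and is either positive or identically zero. Discard the maps $h_t$ that vanish there.

The germs at $\zeta$ of these coordinates span a finite-dimensional space. Choose a basis $(\varphi_a)$ of it that is adapted to the filtration by order of vanishing. The lowest nonzero Taylor terms $p_a$ of the $\varphi_a$ are then linearly independent. Let $d_a=\deg p_a$, and take $D$ at least as large as $\deg f$ and all the $d_a$.

Separate $f$ from the closed cone of sums of squares of degree at most $2D$. Add to the separating functional a small multiple of the integral over the unit ball, and normalize. This gives $\Lambda$ with $\Lambda(1)=1$, $\Lambda(f)<0$, and $\Lambda(g^2)>0$ for all $g\ne0$ of degree at most $D$. For an analytic germ $\varphi$, put $\varphi^\epsilon=\sum_{i\le2D}\epsilon^i\Lambda(\varphi_{[i]})$. This operation is linear, fixes the constants, and satisfies $\varphi^\epsilon\to\varphi(\zeta)$ as $\epsilon\to0$. It follows that $\Phi^\epsilon\in\A$ and $\pi(\Phi^\epsilon)=w^\epsilon$.

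It remains to show that $\Phi^\epsilon\in\CP_N$. We have
\[
(\varphi_a\varphi_b)^\epsilon=\epsilon^{d_a+d_b}\big(\Lambda(p_ap_b)+O(\epsilon)\big),
\]
and the matrix $(\Lambda(p_ap_b))$ is positive definite. So $((\varphi_a\varphi_b)^\epsilon)$ is positive definite for small $\epsilon$, and each $Y_t=(h_th_t^T)^\epsilon$ is positive semidefinite. The matrix $Y_t$ vanishes outside the principal block indexed by the support of $h_t$, and so does its positive semidefinite square root. As $\epsilon\to0$, this square root tends to $h_t(\zeta)h_t(\zeta)^T/\|h_t(\zeta)\|$, which is positive on that block. Thus $Y_t^{1/2}$ has nonnegative entries for small $\epsilon$. Then $Y_t=Y_t^{1/2}Y_t^{1/2}$ lies in $\CP_N$, and so does $\Phi^\epsilon=\sum_tY_t$.
\end{proof}

\begin{thm}\label{th:conic}
For a semialgebraic norm $\gamma$ on $\R^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] The norm $\gamma$ is polyhedral.
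\item[(ii)] Every instance of COMP has an exact completely positive formulation of order $O(n^2)$.
\item[(iii)] Every instance has an exact completely positive formulation of some order.
\item[(iv)] Every instance has completely positive relaxations $T_1,T_2,\dots$ such that, for each $\lambda\in\R^n$, some $T_i$ is exact for $\lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{pr:poly} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) is immediate. Suppose that $\gamma$ is not polyhedral. We construct an instance for which (iv) fails.

Take one copy of the $(3,6)$-module. Among $1,\theta_1,\dots,\theta_L$, select functions whose Taylor polynomials of order six at $0$ form a basis. They also give a basis at every point $\zeta$ of a small closed cube around $0$. Hence there are coefficients $\chi(\zeta)$, continuous in $\zeta$, such that the corresponding combination $F_\zeta$ satisfies
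\begin{equation}\label{eq:jet}
|F_\zeta(\xi)-q(\xi-\zeta)|\le C'|\xi-\zeta|^7
\end{equation}
for all $\xi$ and $\zeta$ in that cube, with a single constant $C'$. By \eqref{eq:q}, we can fix $\delta$ as in Proposition~\ref{pr:penalty}, and so small that $F_\zeta(\xi)\ge0$ whenever $|\xi|,|\zeta|\le C\delta$. This determines the instance.

Let $U=\{\zeta:|\zeta|<\delta/C\}$. For $\zeta\in U$, let $G_\zeta$ be the affine function that Proposition~\ref{pr:penalty} associates with $\chi(\zeta)$, using one sufficiently large $M$ for all $\zeta$. Let $\lambda(\zeta)$ be its linear part. The minimum of $G_\zeta(W(X))$ is zero, and it is attained at $X(\zeta)$. A relaxation $T$ is therefore exact for $\lambda(\zeta)$ if and only if $G_\zeta\ge0$ on $T$.

Suppose that $T_1,T_2,\dots$ are as in (iv). The sets $\{\zeta\in U:G_\zeta\ge0\text{ on }T_i\}$ are closed in $U$ and cover it. By Baire's theorem, one of them contains an open box $U'$. Let $T$ be the corresponding relaxation. Apply Lemma~\ref{le:local} to $T$, to $w(\xi)=W(X(\xi))$ on $U'$, and to $f=q$. We obtain $\zeta\in U'$, a functional $\Lambda$ and points $w^\epsilon\in T$. Since $G_\zeta\circ w=F_\zeta$, estimate \eqref{eq:jet} gives
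\[
G_\zeta(w^\epsilon)=\sum_{i=0}^{2D}\epsilon^i\Lambda\big((F_\zeta)_{[i]}\big)=\epsilon^6\Lambda(q)+O(\epsilon^7).
\]
This is negative for small $\epsilon$, which contradicts $\zeta\in U'$.
\end{proof}

Thus, for a semialgebraic norm that is not polyhedral, a moment hierarchy whose constraints do not involve $\lambda$ cannot converge finitely for all instances and weights. Adding variables or valid inequalities does not change this.

\subsection{Computational complexity}

Theorem~\ref{th:conic} leaves open the possibility of building a different model for each $\lambda$. We now give an obstacle to doing so efficiently. It is known that one strict polynomial inequality of bounded degree can express an $\ER$-hard problem \citep{Schaefer2024}. We include a proof of the version that we use.

\begin{lemma}\label{le:sextic}
It is $\ER$-hard to decide whether a form of degree six with integer coefficients takes a negative value.
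\end{lemma}

\begin{proof}
It is $\ER$-complete to decide whether integer quadratic polynomials have a common zero in the closed unit ball \citep{Schaefer2013}. Add one variable, and add the equation $\|x\|^2=1$ in the enlarged vector $x$. Let $f$ be the sum of the squares of all the equations. Then $f$ has a real zero exactly when the answer is yes, and $f(x)<1$ implies $\|x\|\le2$. By \citet{Jeronimo2013}, the minimum of an integer quartic over this ball is either zero or at least $2^{-2^m}$ in absolute value, where $m$ is a fixed polynomial in the input length. Consider
\[
g(x,y)=y_m^2f(x)+(y_0-4)^2+\sum_{i=0}^{m-1}(y_{i+1}-y_i^2)^2-1 .
\]
If $f$ has a zero, then $g$ takes the value $-1$. Conversely, $g(x,y)<0$ implies $y_0>3$ and $y_{i+1}>y_i^2-1$, so $y_i>2^{2^i}+1$ by induction. Then $f(x)<2^{-2^m}$, and $f$ has a zero. Finally, $g$ has degree six, and its homogenization takes a negative value if and only if $g$ does.
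\end{proof}

\begin{thm}\label{th:complexity}
Let $\gamma$ be a semialgebraic norm on $\R^d$ defined over $\Q$. If $\gamma$ is polyhedral, then $\mathrm{COMP}(\gamma,\K)$ is in NP for every fixed real number field $\K$. Otherwise there is a real number field $\K$, depending only on $\gamma$, for which $\mathrm{COMP}(\gamma,\K)$ is $\ER$-complete.
\end{thm}

\begin{proof}
The first assertion is part of Proposition~\ref{pr:poly}. The problem is always in $\ER$. Indeed, the graph of $\gamma$ and a generator of $\K$ have fixed descriptions over $\Q$, while allocation and sorting can be expressed with polynomially many binary variables.

Suppose that $\gamma$ is not polyhedral, and take the $(6,8)$-module, with inputs $\eta\in\R^6$. By Lemma~\ref{le:module}, there are two combinations of $1$ and its signals, with algebraic coefficients, that equal
\begin{equation}\label{eq:two}
\eta_1\eta_2\cdots\eta_6+O(|\eta|^9)\qquad\text{and}\qquad\eta_1^8+O(|\eta|^9).
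\end{equation}
Choose the vectors $z_i$ of Section~\ref{ss:sorting} algebraic. Let $\K$ be generated by their coordinates, by the coordinates and norms of the link vectors of the module, and by the coefficients of the two combinations. These are finitely many numbers, and they depend only on $\gamma$.

Let $Q$ be an integer form of degree six in $\nu$ variables. Put $P=Q+\sum_{i=1}^\nu\xi_i^8$, and let $H$ be the sum of the absolute values of the coefficients of $P$. Build a network with $\nu$ shared levels and one copy of the module for each monomial of $P$. For the monomial $\xi_{i_1}\cdots\xi_{i_6}$, attach the inputs to the levels $i_1,\dots,i_6$. For $\xi_i^8$, attach all of them to level $i$. Adding the combinations \eqref{eq:two}, multiplied by the coefficients of $P$, gives a function $F$ as in Proposition~\ref{pr:penalty} with
\[
|F(\xi)-P(\xi)|\le C''H|\xi|^9\qquad\text{for }|\xi|\le\rho_0 ,
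\]
where $C''$ depends only on $\gamma$. Choose a rational $\delta$ that satisfies \eqref{eq:delta}, $C\delta\le\rho_0$ and $C''HC\delta\le1$. Since $\sum_i\xi_i^8\ge|\xi|^8$, we have $F\ge Q$ on $|\xi|\le C\delta$. Write the function $G$ of Proposition~\ref{pr:penalty}, for an integer $M$, as $\lambda^TW-b$.

If $Q$ is nonnegative, then Proposition~\ref{pr:penalty}(ii) gives $\val(\lambda)\ge b$. If $Q(\xi)<0$ for some $\xi$, then $F(t\xi)=t^6Q(\xi)+O(t^8)$ is negative for small $t>0$, and Proposition~\ref{pr:penalty}(i) gives $\val(\lambda)<b$.

The numbers $n$, $p$ and $L$ are linear in the number of monomials of $P$. Both $1/\delta$ and $M$ can be taken to be integers bounded by a polynomial in $L$ and $H$. All the data therefore lie in $\K$ and can be computed in polynomial time. Lemma~\ref{le:sextic} completes the proof.
\end{proof}

For such a norm, then, no polynomial-time procedure converts COMP into an equivalent mixed-integer linear program unless $\mathrm{NP}=\ER$. This holds even if the constraints are allowed to depend on $\lambda$.

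\section{The Euclidean plane}\label{s:euclid}

In this section $d=2$ and $\gamma=\|\cdot\|$. For this norm the gates can be made exact, so that neither Taylor remainders nor algebraic constants are needed.

\begin{thm}\label{th:euclid}
Let $Z$ be the set of common real zeros of finitely many integer quadratic polynomials, and suppose that $Z\subseteq[-1,1]^\nu$. One can construct in polynomial time a planar Euclidean instance with rational data, a vector $\lambda\in\{-1,0,1\}^n$ and an integer $R$, such that $\val(\lambda)\ge R$ and $Z$ is an affine image of
\[
\{W(X):X\in\Omega^p,\ \lambda^TW(X)=R\}.
\]
In particular, deciding whether $\val(\lambda)\le R$ is $\ER$-complete for planar Euclidean instances with rational data and $\lambda\in\{-1,0,1\}^n$.
\end{thm}

\begin{proof}
We describe a link by the vector $g$ for which $u=g/\|g\|^2$, and we call $(1+s_\ell)^2-1$ the \emph{value} of level $\ell$. For $s_\ell\ge-1$, equation \eqref{eq:link} says that this value is
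\[
2g^Ty+\|g\|^2\|y\|^2 .
\]
We denote a level and its value by the same letter, and we write a displacement as $y=(y',y'')$.

\emph{Sums.} Take a facility with links $g=(3,0)$, $(0,4)$ and $(3,4)$ to levels $A$, $B$ and $S$. Then
\[
A=6y'+9\|y\|^2,\qquad B=8y''+16\|y\|^2,\qquad S=6y'+8y''+25\|y\|^2=A+B .
\]
Conversely, by the inverse function theorem, all small $A$ and $B$ are attained with $\|y\|=O(|A|+|B|)$. The same gadget gives differences. It imposes $A=0$ in the form $A+A=A$, and it gives integer multiples by repeated doubling.

\emph{Squares.} Take a facility with links $g=(0,1)$ and $(0,-1)$ to one new level, which forces $y''=0$. Give it links $g=(\pm1,0)$ to two more new levels $V^\pm$, so that $V^\pm=\pm2y'+(y')^2$. The sums $A+V^-=V^+$ and $V^++V^-=B$ then say that $y'=A/4$ and $8B=A^2$. Moreover, the signal of level $V^+$ is $y'=A/4$. Products are obtained from $2AA'=(A+A')^2-A^2-(A')^2$.

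Introduce levels $A_0,\dots,A_\nu$, and attach a square gadget to each of them. Link facility $0$ to $A_0$ with $g=(1,0)$, and put $y^*=(\eta,0)$ for a rational $\eta>0$. This fixes $A_0=2\eta+\eta^2$. For each polynomial $f$ that defines $Z$, compute the quadratic form $2A_0^2f(A_1/A_0,\dots,A_\nu/A_0)$ and set it equal to zero. This takes polynomially many gadgets, whose number does not depend on $\eta$.

Build the instance of Section~\ref{ss:sorting} with the unit vectors as $z_i$, with $\kappa=\rho=2$ and $\mu=1/5$, and with $\delta=\mu/(8\kappa R)$. Its data are rational, because every $\|g\|$ is an integer. Write $E(W)=\lambda^TW-R$. By Lemma~\ref{le:sort}, we have $\val(\lambda)\ge R$, and every $X$ with $\lambda^TW(X)=R$ gives a solution of the system. That solution satisfies $(A_1,\dots,A_\nu)/A_0\in Z$. This point is an affine function of $W(X)$, since $A_0$ is constant and each $A_i/4$ is a signal.

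Conversely, let $x\in Z$ and put $A_i=A_0x_i$. For $\eta\le1$, the resulting values of all levels are at most $2^t\eta$ in absolute value, with $t$ polynomial in the input length. Some $\eta$ of polynomial length, independent of $x$, therefore makes all displacements at most $\delta$. By Lemma~\ref{le:sort}(iii), $x$ belongs to the affine image.

For hardness, we apply the construction to the quadratic equations on the unit sphere in the proof of Lemma~\ref{le:sextic}. Membership in $\ER$ follows as in Theorem~\ref{th:complexity}.
\end{proof}

The next result shows that, for this norm, exact formulations already fail with a single facility.

\begin{propo}\label{pr:single}
There is a planar Euclidean instance with $p=1$ and $n=27$ that has no exact completely positive formulation.
\end{propo}

\begin{proof}
We claim that the Taylor polynomials of order six at $0$ of the functions $\|x-a\|$, $a\ne0$, span the $28$-dimensional space of polynomials of degree at most six. Otherwise a nonzero differential operator with constant coefficients would annihilate the norm away from the origin. But in the complex coordinate $z$ we have
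\[
\partial_z^i\partial_{\bar z}^j(z\bar z)^{1/2}=i!\,j!\binom{1/2}{i}\binom{1/2}{j}(z\bar z)^{1/2}z^{-i}\bar z^{-j},
\]
and these functions are linearly independent. This proves the claim.

Choose $27$ points $a_i$ whose Taylor polynomials form a basis together with $1$. Choose demand weights that make the costs at $x=0$ distinct. On a small square $\Omega$ around $0$ the order of the costs is constant, and the basis property persists. So for all $\zeta\in\Omega$ and $\epsilon\in(0,1]$ there is an affine function $G_{\zeta,\epsilon}$, with uniformly bounded coefficients, such that
\[
|G_{\zeta,\epsilon}(W(\zeta+\xi))-q(\xi_1,\xi_2,\epsilon)|\le C'|\xi|^7\qquad\text{whenever }\zeta+\xi\in\Omega .
\]
By \eqref{eq:q}, we can shrink $\Omega$ so that all these functions are nonnegative on $W(\Omega)$. They are then nonnegative on any exact formulation $T$.

Apply Lemma~\ref{le:local} to $T$, to $W$ on the interior of $\Omega$, and to $f=q(\xi_1,\xi_2,1)$, which is not a sum of squares. We obtain $\zeta$, $\Lambda$ and points $w^\epsilon\in T$ with
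\[
G_{\zeta,\epsilon}(w^\epsilon)=\Lambda\big(q(\epsilon\xi_1,\epsilon\xi_2,\epsilon)\big)+O(\epsilon^7)=\epsilon^6\Lambda(f)+O(\epsilon^7).
\]
This is negative for small $\epsilon$, a contradiction.
\end{proof}

\section{Concluding remarks}\label{s:remarks}

Among semialgebraic norms, the completely positive approach to ordered median problems with real weights extends from discrete to continuous location exactly for the polyhedral ones. For the others, sorting and curvature together can express local polynomial optimization.

Negative entries of $\lambda$ cannot be dropped from Theorem~\ref{th:conic}. Suppose that the epigraph of $\gamma$ has a semidefinite representation, as it does for $\ell_\tau$ with rational $\tau$, and let $M$ bound all costs. Fix an allocation and an ordering of the demand points. Consider the vectors $w_1\le\dots\le w_n\le M$ such that, for some $X\in\Omega^p$, each $w_k$ is at least the weighted distance from the $k$-th demand point to its allocated facility. They form a compact set with a semidefinite representation. Each of them dominates some $W(X)$, and each $W(X)$ lies in one of these finitely many sets. The convex hull of their union has a semidefinite representation \citep{Helton2009}, so it is a relaxation that is exact for all $\lambda\ge0$.

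On the other hand, our negative results do hold with $\lambda\ge0$ if demand weights may be negative, as in semi-obnoxious location. It suffices to duplicate every demand point with the opposite weight. The sorted vector becomes $(-W_n,\dots,-W_1,W_1,\dots,W_n)$, and every linear function of $W$ is a nonnegative combination of its entries.

We leave two questions open. The relaxation just described for $\lambda\ge0$ has exponential size, and we do not know whether Euclidean instances always have a completely positive one of polynomial size. We also do not know whether $\K=\Q$ suffices in Theorem~\ref{th:complexity} for every norm that is not polyhedral.

\end{document}
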